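\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wper}{W_{\mathrm{per}}}

\begin{document}
\title{Fluid TCP CUBIC under Arbitrary Losses:\\ Convergence, a Critical Degree and Worst-Case Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluid window of TCP CUBIC without assuming a loss model. Suppose that fast convergence is disabled and that two flows with the same parameters see the same gaps between losses, measured in time or in packets and bounded away from zero. We show that after $n$ losses their windows agree within a factor $1+O(n^{-1/2})$, whatever the gaps are, and that this rate is sharp. We deduce convergence to fairness for synchronized flows, and a unique stationary regime for all stationary ergodic packet gaps with finite positive mean. The degree three is critical: the analogous rule of degree $k\ge1$ forgets its initial window, for every decrease factor and every periodic packet loss pattern, if and only if $k\le3$. We then bound throughput for the standard decrease factor $\beta=0.3$. Every loss process of rate $p$ gives at least $0.798$ times the usual response function, or $0.75$ times with fast convergence. Without fast convergence and for small $p$, a pattern of period nine gives less than $0.801$ times. Thus, in contrast with AIMD, evenly spaced losses are not the worst case.
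\end{abstract}

\section{Introduction}
TCP CUBIC is the default congestion control of the Linux, Windows and Apple stacks \cite{rfc9438}. Its design \cite{Ha2008} and its specification \cite{rfc8312,rfc9438} rely on two expectations. Flows that receive the same congestion signals should converge to the same window. Also, the response function, which is computed for evenly spaced losses, should be a guide to throughput at a given loss rate. Losses in a network are neither evenly spaced nor independent, and they depend on the flows themselves. This paper determines how far the two expectations hold when the losses are arbitrary.

For Additive Increase Multiplicative Decrease (AIMD) both questions have classical answers. In \cite{ChiuJain}, the authors show that synchronized flows converge to fairness. In \cite{AAB}, the authors obtain the stationary regime and the throughput under any stationary ergodic loss process. Their formula implies that evenly spaced losses minimize throughput, so the deterministic square root formula is a guarantee. The references \cite{VLTM,Vojnovic} examine how far this extremal property extends to other increase-decrease rules, such as HighSpeed TCP. In \cite{Dumas}, the authors solve the limiting model for independent packet losses.

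The AIMD theory rests on an affine recursion for the window or its square. The CUBIC recursion is not affine. It is not even monotone, and its derivative at the deterministic equilibrium equals one. The results known to us therefore concern particular loss models. In \cite{PS}, Poojary and Sharma prove convergence under evenly spaced losses and derive a limiting Markov chain for independent packet losses. In \cite{PS2016}, they extend their Markov analysis to networks by approximation. Poisson loss times are considered in \cite{Bao} and in \cite{Simon}, where the window at loss epochs is shown to be geometrically ergodic. In \cite{Vardoyan}, the authors prove local stability of a delay differential model. Slow convergence to fairness is reported in the experiments of \cite{Leith}.

We start from the model of \cite{PS} and remove the assumptions on the losses. Without fast convergence, we show that the map from one loss to the next never expands distances between logarithms of windows, even with the Reno-friendly mode. This leads to a bound on the memory of the initial window whose constants depend only on the decrease factor $\beta$ (Theorem~\ref{thm:forget}). The CUBIC counterparts of the convergence results of \cite{ChiuJain} and \cite{AAB} follow (Corollary~\ref{cor:fair} and Theorem~\ref{thm:stat}).

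The proof uses the inequality $(4-\beta)\beta^{1/3}\le3$, which appears as a technical step in \cite[Proposition~1]{PS}. It turns out to be the case $k=3$ of an exact criterion for growth curves of degree $k$ to forget their initial window under periodic packet loss patterns (Theorem~\ref{thm:degree}). Every odd degree above one gives the concave-convex shape sought in \cite{Ha2008}. For $\beta\ge0.001$, only the cubic meets the criterion.

Finally, we show that the extremal property of evenly spaced losses fails for CUBIC, and we find what replaces it. Theorem~\ref{thm:lower} is a throughput guarantee that holds on every sample path, and hence with any cross traffic or queue management. Proposition~\ref{prop:nine} shows that its constant is within $0.003$ of the best possible for $\beta=0.3$, and is asymptotically exact as $\beta\to0$. Proposition~\ref{prop:fc} gives a guarantee with fast convergence for $\beta=0.3$.

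Section~\ref{sec:model} sets up the model. Section~\ref{sec:forget} proves convergence under arbitrary losses, and Section~\ref{sec:stat} applies it to stationary losses. Section~\ref{sec:degree} treats other degrees and Section~\ref{sec:worst} the worst-case throughput. We conclude in Section~\ref{sec:conc}. Two numerical inequalities are verified in the Appendix.

\section{System model for TCP CUBIC}\label{sec:model}
Fix $C>0$ and $\beta\in(0,1)$. The standard values are $C=0.4$ and $\beta=0.3$. We write
\[
\gamma=1-\beta,\qquad L=-\log\gamma,\qquad b=\beta^{1/3},\qquad q=(4-\beta)b .
\]
Let $W>0$ be the window just before a loss. Until the next loss, the window $t$ time units later is
\begin{equation}\label{eq:rule}
w(t,W)=\max\bigl\{W+C(t-K)^3,\ \gamma W+\alpha t\bigr\},\qquad K=(\beta W/C)^{1/3}.
\end{equation}
We call the two terms the cubic and the linear branch. The Reno-friendly mode of \cite{PS,rfc8312} has $\alpha=3\beta/((2-\beta)R)$, where $R$ is the round trip time (RTT). The choice $\alpha=0$ gives the pure cubic mode. We allow any $\alpha\ge0$. Windows are real numbers, and slow start, timeouts and receiver limits are ignored. The optional fast convergence heuristic is disabled except in Section~\ref{sec:fc}.

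A loss occurs at time $0$, with window $W_0$. If $T_n\ge0$ is the time between losses $n-1$ and $n$, the windows just before losses satisfy $W_n=w(T_n,W_{n-1})$. A \emph{timed pattern} prescribes the gaps $T_n$. A \emph{packet pattern} prescribes the numbers $X_n\ge0$ of packets sent between losses, also called gaps. In that case $T_n$ is determined by
\begin{equation}\label{eq:packet}
\int_0^{T_n}w(t,W_{n-1})\,dt=RX_n .
\end{equation}
For $\alpha=0$ and $X_n\equiv1/p$, the time average window is the response function \cite{Ha2008,PS}
\begin{equation}\label{eq:resp}
\Wper(p)=\kappa^{1/4}(R/p)^{3/4},\qquad \kappa=\frac{C(4-\beta)}{4\beta}.
\end{equation}
Throughput is the time average window divided by $R$.

The cubic branch equals $\gamma W+Ct(t^2-3Kt+3K^2)$, which is at least $Ct^3/4$. Since $w$ is strictly increasing in $t$, we also have $RX_n\le T_nW_n$. Therefore
\begin{equation}\label{eq:floor}
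W_n\ge CT_n^3/4,\qquad W_n^4\ge C(RX_n)^3/4,\qquad RX_n\ge CT_n^4/16 .
\end{equation}
A change of time unit makes $C=1$, and we use it in proofs when convenient.

\section{Convergence under Arbitrary Losses}\label{sec:forget}
\subsection{The map between two losses}
Fix one positive gap, of either kind, and let $W'$ be the window at the next loss. Write $y=\log W$ and $f(y)=\log W'$. Define $r=r(y)>-b$ and $\ell=\ell(y)>0$ by
\[
W'=(1+r^3)W=e^{\ell}\gamma W .
\]
Thus $\ell=f(y)-y+L$ is the logarithmic growth between the two losses. Put
\[
\chi(r)=\frac{r^2(r+b)}{1+r^3}.
\]

\begin{lemma}\label{lem:der}
The function $f$ is locally Lipschitz. There is $\delta\in(0,1)$, depending only on $\beta$, such that for almost every $y$,
\[
\text{(i) } f'\le1-\tfrac12\chi(r),\qquad
\text{(ii) } f'\ge-1+\delta,\qquad
\text{(iii) } |f'|\le7/r\ \text{ if } r\ge1 .
\]
Also, the duration $T$ of the gap satisfies $|d\log T/dy|\le1$.
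\end{lemma}

\begin{proof}
Take $C=1$. Let $D=W\partial_W$ at fixed $t$, and let $v=tW^{-1/3}-b\ge-b$. On the cubic branch $w=W(1+v^3)$ and $Dw=W(1-bv^2)$. On the linear branch $Dw=\gamma W$. For $v\ge-b$ we have $v^2(v+b)\ge0$ and $2+v^3-bv^2>0$. Hence $|Dw|\le w$ on both branches.

The cubic branch minus the linear branch is
\begin{equation}\label{eq:diff}
t\,(t^2-3Kt+3K^2-\alpha),
\end{equation}
which vanishes for at most three values of $t$. So $\int_0^Tw\,dt$ is continuously differentiable in $(T,W)$. For a packet gap, the implicit function theorem gives
\[
\frac{dT}{dy}=-\frac{W^{4/3}J}{W'},\qquad J=W^{-4/3}\int_0^TDw\,dt .
\]
For a timed gap we set $J=0$, and the first identity still holds. The bound on $d\log T/dy$ follows from $|Dw|\le w\le W'$.

The function $f$ is the maximum of two $C^1$ functions. Wherever it is differentiable,
\begin{equation}\label{eq:fprime}
f'=\frac{Dw(T)}{W'}-\frac{\partial_tw(T)\,W^{4/3}J}{(W')^2},
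\end{equation}
with the derivatives taken on a branch that attains the maximum at $T$.

\subsubsection*{Case 1: the linear branch attains the maximum at $T$.}
The quadratic in \eqref{eq:diff} is nonpositive at $T$ and increasing for $t\ge3K/2$. So before $T$ the cubic branch can be the larger one only for $t\le3K/2$. There $|v|\le b$ and $\gamma W\le Dw\le W$. It follows that $0\le W^{4/3}J\le T\min\{W,W'\}$. As $\alpha T=(1-e^{-\ell})W'$, equation \eqref{eq:fprime} gives
\[
e^{-\ell}-(1-e^{-\ell})\min\Bigl\{1,\frac1{1+r^3}\Bigr\}\le f'\le e^{-\ell}.
\]
Now $1-e^{-\ell}=(r+b)(r^2-rb+b^2)/(1+r^3)\ge\frac34\chi(r)$, which gives (i). If $r\le1$, then $f'\ge-1+2e^{-\ell}\ge-1+\gamma$. If $r\ge1$, then $|f'|\le1/(1+r^3)\le1/2$. This gives (ii) and (iii).

\subsubsection*{Case 2: the cubic branch attains the maximum at $T$.}
Here $v=r$ at time $T$, and
\begin{equation}\label{eq:cubicder}
f'=\frac{1-br^2}{1+r^3}-\frac{3r^2J}{(1+r^3)^2}=1-\chi(r)-\frac{3r^2J}{(1+r^3)^2}.
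\end{equation}
For a packet gap, $J=\int_{-b}^rj(v)\,dv$ with $j(v)\in\{1-bv^2,\gamma\}$. In particular $-(v^2-1)^+\le j(v)\le1$. For either kind of gap we therefore have $J\ge0$ if $r\le1$, while for $r\ge1$,
\[
6r\ge3J\ge-(r^3-3r+2)\ge-r(r^2-1)\ge-\tfrac12r(1+r^3).
\]
The last step uses $r^3-2r^2+3\ge0$. Substitution in \eqref{eq:cubicder} gives (i). For $r\ge1$ we also have $3|J|\le6r^3$ and $|1-br^2|\le r^2$, which give (iii).

By (iii), it suffices for (ii) to bound $1+f'$ below by a positive continuous function of $r\in[-b,\infty)$ that depends only on $\beta$. For a timed gap, $1+f'=(2+r^3-br^2)/(1+r^3)$ is such a function.

For a packet gap, note that $\gamma-(1-bv^2)=b(v^2-b^2)$. Thus
\[
3J\le3(r+b)-b(r^3+b^3)+b(r+2b)\bigl((r-b)^+\bigr)^2 .
\]
With \eqref{eq:cubicder} this yields $(1+r^3)^2(1+f')\ge P-Q$, where
\[
P=2+r^6-qr^2,\qquad Q=br^2(r+2b)\bigl((r-b)^+\bigr)^2 .
\]
We show that $P>Q$. Since $3-q=(1-b)^2(3+2b+b^2)$,
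\[
P=(r+1)^2(r^2+2)\,(r-1)^2+(3+2b+b^2)r^2\,(1-b)^2>0 .
\]
This settles $r\le b$. For $b<r\le7/4$, apply the Cauchy--Schwarz inequality to $r-b=(r-1)+(1-b)$ to get
\[
\frac QP\le\frac{br^2(r+2b)}{(r+1)^2(r^2+2)}+\frac{b(r+2b)}{3+2b+b^2}
\le\frac r{r^2+2}+\frac{r+2}6\le\frac1{2\sqrt2}+\frac58<1 .
\]
For $r>7/4$ we have $(r+2b)(r-b)^2\le r^3$, so $P-Q\ge2+r^2\bigl(r^3(r-1)-3\bigr)>0$.
\end{proof}

Lemma~\ref{lem:der} gives $|f'|\le1$, but this bound degenerates for very short gaps ($r$ near $-b$) and for losses on the plateau ($r$ near $0$). The next lemma measures the contraction that remains.

\begin{lemma}\label{lem:step}
Let $y<\tilde y$, $d=\tilde y-y$, $d'=|f(\tilde y)-f(y)|$, $\ell=\ell(y)$ and $\tilde\ell=\ell(\tilde y)$. There is $c>0$, depending only on $\beta$, such that
\[
0\le\ell-\tilde\ell\le\frac2\delta(d-d'),\qquad
d'\le d\exp\bigl(-c\,\tilde\ell\min\{1,d\}^2\bigr).
\]
This also holds for a zero gap, where $\ell=\tilde\ell=0$ and $d'=d$.
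\end{lemma}

\begin{proof}
Let $\Delta=\ell-\tilde\ell$, so that $d'=|d-\Delta|$. By Lemma~\ref{lem:der}, $0\le\Delta\le(2-\delta)d$. Hence
\begin{equation}\label{eq:gain}
d-d'=\min\{\Delta,2d-\Delta\}\ge\delta\Delta/2 ,
\end{equation}
which is the first assertion.

We next bound $\Delta$ below. The function $r$ vanishes for at most one $y$. Indeed, $r=0$ means that $T=\tau(W):=\min\{K,\beta W/\alpha\}$, where $\beta W/0=\infty$. Both $\tau(W)$ and $\int_0^{\tau(W)}w(t,W)\,dt$ are strictly increasing in $W$, the latter because $Dw>0$ for $t\le K$.

Away from that point $r$ is locally Lipschitz, and $3r^2r'/(1+r^3)=f'-1\le-\chi(r)/2$. So $S=r+b$ satisfies $S'\le-S/6$. By continuity, $S(\tilde y)\le e^{-d/6}S(y)$.

Suppose $d\le1$. Write $r,S$ for the values at $y$ and $\tilde r$ for $r(\tilde y)$. Then $h=r-\tilde r\ge Sd/7$, and
\[
(1+r^3)\Delta\ge r^3-\tilde r^3\ge\frac h4\max\{3r^2,h^2\}\ge\frac{d^3}{1372}\,S\max\{r^2,S^2\}.
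\]
On the other hand,
\[
(1+r^3)(1-e^{-\ell})=r^3+b^3=S(S^2-3rS+3r^2)\le7S\max\{r^2,S^2\}.
\]
Therefore $\Delta\ge10^{-4}d^3(1-e^{-\ell})$. If $d>1$, cut $[y,\tilde y]$ into intervals with lengths in $[1/2,1]$ and add these bounds. As $\ell(\cdot)$ is nonincreasing, in all cases
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{1}{40000}\,d\min\{1,d\}^2\,(1-e^{-\tilde\ell}).
\end{equation}

Since $\tilde r^3=\gamma e^{\tilde\ell}-1$, there is $\ell_*=\ell_*(\beta)$ such that $\tilde\ell\ge\ell_*$ implies $\tilde r\ge7e^{\tilde\ell/4}$. In that case Lemma~\ref{lem:der}(iii) applies on all of $[y,\tilde y]$ and gives $d'\le de^{-\tilde\ell/4}$. If $\tilde\ell<\ell_*$, then $1-e^{-\tilde\ell}\ge\tilde\ell/(1+\ell_*)$, and \eqref{eq:gain} and \eqref{eq:Delta} give the second assertion.
\end{proof}

\subsection{Forgetting the initial window}
A single gap may contract very little. However, a window that does not collapse must regain what it gives up at losses. If $\ell_j=\log(W_j/(\gamma W_{j-1}))$, then
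\begin{equation}\label{eq:budget}
\sum_{j=1}^n\ell_j=nL+\log(W_n/W_0).
\end{equation}
This identity takes the place of all assumptions on the losses.

\begin{theorem}\label{thm:forget}
There are $c_1,c_2>0$, depending only on $\beta$, with the following property. Let $\{W_n\}$ and $\{\tilde W_n\}$ follow \eqref{eq:rule} with the same parameters and the same timed or packet pattern. Then $d_n=|\log(W_n/\tilde W_n)|$ is nonincreasing, and
\begin{equation}\label{eq:main}
d_n^2\,\Bigl[c_1\bigl(nL+\log(W_n/W_0)\bigr)-c_2d_0\Bigr]\le1 .
\end{equation}
In particular, for given parameters and initial windows, $d_n=O(n^{-1/2})$ uniformly over all patterns whose gaps exceed a given positive number.
\end{theorem}

\begin{proof}
Monotonicity follows from Lemma~\ref{lem:step}, and we may assume $d_n>0$. Let $\Psi(d)=d^{-2}-2\log d$. The function $-d\,\Psi'(d)=2(d^{-2}+1)$ is decreasing and is at least $2/\min\{1,d\}^2$. Both parts of Lemma~\ref{lem:step} now give
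\[
\Psi(d_j)-\Psi(d_{j-1})\ge\frac{2\log(d_{j-1}/d_j)}{\min\{1,d_{j-1}\}^2}
\ge2c\min\{\ell_j,\tilde\ell_j\}\ge2c\Bigl(\ell_j-\frac2\delta(d_{j-1}-d_j)\Bigr).
\]
Sum over $j\le n$, and use \eqref{eq:budget}, $\Psi(d_n)\le2d_n^{-2}$ and $\Psi(d_0)\ge-2d_0$. We obtain \eqref{eq:main} with $c_1=c$ and $c_2=1+2c/\delta$. For the last statement, \eqref{eq:floor} bounds $W_n$ away from zero.
\end{proof}

The theorem holds pattern by pattern. So it applies when the flows themselves cause the losses.

\begin{corollary}\label{cor:fair}
Let finitely many flows with the same $C,\beta,\alpha$ suffer losses at the same instants. These instants may depend on the windows in any way. Suppose that at each loss some flow has a window of at least $m>0$, as happens if losses occur only when a link is full. Then all ratios of windows are $1+O(n^{-1/2})$ from the $n$th loss onwards. For $\alpha=0$ the RTTs may differ.
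\end{corollary}

\begin{proof}
The flows share a timed pattern. For each $n$, apply \eqref{eq:main} with $\{W_j\}$ the flow that is largest at loss $n$. Between losses, apply Lemma~\ref{lem:step} to the elapsed time.
\end{proof}

The rate $n^{-1/2}$ cannot be improved for either kind of pattern. Take $\alpha=0$, and let two flows suffer a loss whenever their windows add up to $2M$. If the windows at a loss are $M(1\pm z)$ with $0<z<1$, the next gap is the mean of their two values of $K$. Hence $z$ is replaced by
\[
z'=z-\frac\beta8\bigl((1+z)^{1/3}-(1-z)^{1/3}\bigr)^3=z-\frac{\beta z^3}{27}+O(z^5).
\]
Here $0<z'<z$, so $z_n\downarrow0$ and $z_{n+1}^{-2}-z_n^{-2}\to2\beta/27$. Thus $z_n\sim\sqrt{27/(2\beta n)}$, whereas synchronized AIMD flows converge geometrically.

For constant packet gaps and $C=1$, equation \eqref{eq:packet} reads $W^{4/3}(r^4+4r+q)=4RX$. If $z$ is the logarithmic displacement from the fixed point, then $r=-qz/3+O(z^2)$ and $z'=z-(q/3)^3z^3+O(z^4)$. For small $z_0\ne0$, $|z_n|$ is again of exact order $n^{-1/2}$.

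\section{Model with Stationary Ergodic Losses}\label{sec:stat}
We now show that every stationary ergodic packet pattern with finite positive mean has its own response function, and that the exponent $3/4$ is common to all of them. No independence, mixing or density is required.

\begin{theorem}\label{thm:stat}
Let $\{\xi_n\}_{n\in\mathbb Z}$ be stationary and ergodic, with $\xi_n\ge0$ and $\E[\xi_0]=1$. Consider \eqref{eq:rule} with the packet pattern $X_n=\xi_n/p$.
\begin{enumerate}
\item There is a unique positive window sequence $\{W_n^*\}$ that is jointly stationary with $\{\xi_n\}$. Almost surely, $|\log(W_n/W_n^*)|=O(n^{-1/2})$ for every $W_0>0$.
\item The time average window converges almost surely to a constant $\overline W(p)$ that does not depend on $W_0$.
\item There is $H\in(0,\infty)$, depending only on $\beta$ and the law of $\{\xi_n\}$, such that $\overline W(p)\sim HC^{1/4}(R/p)^{3/4}$ as $p\to0$. If $\alpha=0$, equality holds for all $p$.
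\end{enumerate}
\end{theorem}

\begin{proof}
Measure windows in units of $C^{1/4}(R/p)^{3/4}$ and time in units of $(R/(pC))^{1/4}$. Then $C=R=1$, the gaps are $\xi_n$, and $\alpha$ becomes $a=\alpha\sqrt{p/(CR)}$. We let $a$ range over a bounded interval $[0,a_0]$.

By \eqref{eq:floor}, $T_n\le2\xi_n^{1/4}$. Since $3K^2T\le K^3/2+16T^3$ and $K^3=\beta W$, there is $B=B(a_0)$ with
\[
W_n\le(1-\beta/2)W_{n-1}+B(1+\xi_n).
\]
We use the backward construction of Loynes \cite{Loynes}. Let $W_n^{(m)}$, $n\ge-m$, be the solution with $W^{(m)}_{-m}=1$. It is bounded by the stationary, integrable sequence
\[
U_n=1+B\sum_{j\ge0}(1-\beta/2)^j(1+\xi_{n-j}).
\]
Choose $\varepsilon,M>0$ with $\mathbb P(\xi_0\ge\varepsilon,\ U_0\le M)>0$. Call $n$ \emph{good} if $\xi_n\ge\varepsilon$ and $U_n\le M$. By the ergodic theorem, good indices almost surely have a positive density in both directions. At a good $n>-m$, $W_n^{(m)}$ lies in $I=[(\varepsilon^3/4)^{1/4},M]$.

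Fix $n$ and good indices $i<j\le n$. For $m,m'>-i$, apply Theorem~\ref{thm:forget} from $i$ to $j$, and monotonicity from $j$ to $n$. When $j-i$ is large this gives
\[
\bigl|\log\bigl(W_n^{(m)}/W_n^{(m')}\bigr)\bigr|\le\bigl(c_1L(j-i)-c_3\bigr)^{-1/2},
\]
where $c_3$ depends only on $\beta$ and $I$. Letting $i\to-\infty$ shows that $\log W_n^{(m)}$ converges as $m\to\infty$, uniformly in $a$. The limit $W_n^*$ is a fixed measurable function of $(\xi_n,\xi_{n-1},\dots)$. It solves the recursion, is continuous in $a$, and lies in $I$ at good indices.

For an arbitrary $W_0$, apply \eqref{eq:main} with $\{W^*_j\}$ as the first sequence, at the last good index not exceeding $n$. This index is $n-o(n)$, so $d_n=O(n^{-1/2})$. For any other jointly stationary solution, $d_n$ is stationary and tends to zero, so it vanishes. This proves part 1.

Let $T_n^*$ be the durations for the stationary solution. Then $0<\E[T_0^*]<\infty$, and $e^{-d_{n-1}}T_n^*\le T_n\le e^{d_{n-1}}T_n^*$ by Lemma~\ref{lem:der}. So the $n$th loss occurs at time $n\E[T_0^*]+o(n)$. The integral of the window up to that time is $\xi_1+\dots+\xi_n=n+o(n)$. As this integral is monotone in time, the time average tends to $1/\E[T_0^*]$, which proves part 2.

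Finally, $T_0^*$ is continuous in $a$ and bounded by $2\xi_0^{1/4}$. Hence $\E[T_0^*]$ is continuous at $a=0$. Returning to the original units gives part 3, with $H$ the value of $1/\E[T_0^*]$ at $a=0$.
\end{proof}

For $\alpha=0$ and independent exponential $\xi_n$, the sequence $\{\gamma p^{3/4}W_n\}$ is the limiting Markov chain of \cite{PS}. The choice $\xi_n\equiv1$ is the deterministic model of that paper.

\section{Window Growth of General Degree}\label{sec:degree}
For real $k\ge1$, consider the rule
\begin{equation}\label{eq:krule}
w(t,W)=W+C\,\mathrm{sgn}(t-K)\,|t-K|^k,\qquad K=(\beta W/C)^{1/k}.
\end{equation}
It is AIMD for $k=1$ and the pure cubic mode for $k=3$. We say that the rule \emph{forgets} if $W_n/\tilde W_n\to1$ for all initial windows and every periodic packet pattern with positive gaps.

\begin{theorem}\label{thm:degree}
The rule \eqref{eq:krule} forgets if and only if
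\begin{equation}\label{eq:crit}
(k+1-\beta)\,\beta^{1/k}\le\inf_{r>0}\frac{2+(3-k)r^k+r^{2k}}{r^{k-1}} .
\end{equation}
If \eqref{eq:crit} fails, some periodic pattern with positive integer gaps has at least three periodic window sequences. Condition \eqref{eq:crit} holds for all $\beta\in(0,1)$ if and only if $k\le3$. It fails whenever $k\ge5$ and $\beta\ge0.001$.
\end{theorem}

\begin{proof}
Take $C=1$. In this proof $b=\beta^{1/k}$, and $q_k$ denotes the left side of \eqref{eq:crit}. Put
\[
g(r)=1+\mathrm{sgn}(r)|r|^k,\qquad
\Phi(r)=\int_{-b}^rg(v)\,dv=\frac{|r|^{k+1}+(k+1)r+q_k}{k+1}.
\]
One step is given by $W'=Wg(r)$, where $RX=W^{1+1/k}\Phi(r)$. So $r$ is a strictly decreasing $C^1$ function of $y=\log W$, and
\[
f'(y)=\sigma(r):=1-\Bigl(1+\frac1k\Bigr)\frac{g'(r)\Phi(r)}{g(r)^2}.
\]
We have $\sigma(-b)=1$, and $\sigma(r)<1$ for $r>-b$, $r\ne0$. On $[-b,0]$ the function $g$ is concave. Hence $g'(r)\Phi(r)\le\int_{-b}^rg'g\le g(r)^2/2$ and $\sigma\ge0$ there. For $r>0$,
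\begin{equation}\label{eq:sigma}
(1+r^k)^2(1+\sigma(r))=2+(3-k)r^k+r^{2k}-q_kr^{k-1}.
\end{equation}
Thus \eqref{eq:crit} says exactly that $\sigma\ge-1$.

Let $G$ be the composition of the maps $f$ over one period, of length $N$. As $y\to\infty$, every $r$ in the period tends to $-b$. As $y\to-\infty$, the first $r$ tends to infinity and each later step lowers $y$ by at most $L$. Therefore
\begin{equation}\label{eq:ends}
\lim_{y\to-\infty}(G(y)-y)=+\infty,\qquad\lim_{y\to\infty}(G(y)-y)=-NL .
\end{equation}

\subsubsection*{Step 1: sufficiency.}
Assume \eqref{eq:crit}. The right side of \eqref{eq:sigma} is analytic on $(0,\infty)$ and not identically zero, so $|f'|<1$ outside a countable set. Hence $G$ strictly decreases all nonzero distances. It has a fixed point $y^*$ by \eqref{eq:ends}. Along an orbit the distance to $y^*$ decreases to a limit. Any limit point $z$ then has $|G(z)-y^*|=|z-y^*|$, which forces $z=y^*$. So all orbits converge to $y^*$, and the rule forgets.

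\subsubsection*{Step 2: necessity.}
If \eqref{eq:crit} fails, then $\sigma<-1$ on an open interval of positive numbers. Choose $r_+$ in it with $m\log g(r_+)=jL$ for positive integers $m,j$, where $m$ is even. Take $r_-$ slightly above $-b$, and adjust $r_+$ so that $g(r_+)^mg(r_-)^j=1$. If $r_-$ is close enough to $-b$, then $\sigma(r_+)^m\sigma(r_-)^j>1$.

Starting from $W=1$, choose positive gaps that produce $m$ steps with $r=r_+$ followed by $j$ steps with $r=r_-$. For this pattern $G(0)=0$ and $G'(0)>1$. By \eqref{eq:ends}, $G(y)-y$ takes the signs $+,-,+,-$ at four increasing points, so $G$ has at least three fixed points. These signs persist when the gaps are moved to nearby rationals. Multiplying all gaps by a constant only rescales the windows, so the gaps may be taken to be integers.

\subsubsection*{Step 3: the critical degree.}
The quantity $q_k=(k+1)b-b^{k+1}$ increases to $k$ as $\beta\uparrow1$. If $k\le3$, then $kr^{k-1}\le(k-1)r^k+1$ gives
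\[
2+(3-k)r^k+r^{2k}-kr^{k-1}\ge(1-r^k)^2+2(3-k)r^k\ge0,
\]
and \eqref{eq:crit} holds. Taking $r=1$ shows that the right side of \eqref{eq:crit} is at most $6-k$. If $k>3$, this is less than $q_k$ for $\beta$ near $1$. If $k\ge5$ and $\beta\ge0.001$, then $q_k>5\,(0.001)^{1/5}>1\ge6-k$.
\end{proof}

\section{Worst-Case Throughput}\label{sec:worst}
\subsection{A guarantee for every loss process}
We return to CUBIC. Let $w(t)$ be the window at time $t$, taken left continuous, and let $\overline w(t)=t^{-1}\int_0^tw(u)\,du$. Let $N(t)<\infty$ be the number of losses before $t$, not counting the initial one. We say that the \emph{loss rate is at most $p$} if
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac{N(t)}{R^{-1}\int_0^tw(u)\,du}\le p .
\end{equation}
The denominator is the number of packets sent. When the RTT varies, Little's law gives it the same meaning with $R$ the mean RTT per packet. For $s>0$ define
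\[
\lambda(s)=\log\frac{1+\beta(s-1)^3}{\gamma},\qquad
\mu(s)=\frac1s\int_0^s\bigl(1+\beta(u-1)^3\bigr)du=1+\beta\,\frac{(s-1)^4-1}{4s},
\]
and
\[
F(s)=\mu(s)\Bigl(\frac{\lambda(s)}s\Bigr)^3,\qquad
\eta(\beta)=\Bigl(\inf_{s>0}\frac{F(s)}{F(1)}\Bigr)^{1/4}.
\]
Note that $\mu$ is increasing, $\mu(s)\ge\max\{\gamma,\beta s^3/16\}$, and $F(1)=(1-\beta/4)L^3$.

\begin{theorem}\label{thm:lower}
Let the loss times be arbitrary, and let the window between losses be at least the cubic branch of \eqref{eq:rule}. Then for every $t>0$,
\begin{equation}\label{eq:finite}
\overline w(t)\,\Bigl(\frac{N(t)+1+L^{-1}\log(w(t)/W_0)}{t}\Bigr)^3\ge\eta(\beta)^4\kappa .
\end{equation}
Suppose also that the loss rate is at most $p$ and that $\log^+w(t)=o(t)$. The latter is automatic under \eqref{eq:rule}. Then
\begin{equation}\label{eq:guarantee}
\liminf_{t\to\infty}\overline w(t)\ge\eta(\beta)\,\Wper(p).
\end{equation}
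We have $\eta(\beta)>0$ for all $\beta$, $\eta(0.3)>0.798$, and $\eta(\beta)\to(3/4)^{3/4}$ as $\beta\to0$.
\end{theorem}

\begin{proof}
Consider an interval without losses that follows a loss at window $W$ and has length $T=sK>0$. Let $A$ be the integral of the window over it, $\ell$ its logarithmic growth, and $\omega=\ell/L$. Then $A\ge WT\mu(s)$ and $\ell\ge\lambda(s)$. As $W/K^3=C/\beta$,
\begin{equation}\label{eq:epoch}
A\omega^3\ge\frac C\beta\,\frac{F(s)}{L^3}\,T^4\ge\eta^4\kappa\,T^4 .
\end{equation}
The outer inequality is trivial for $T=0$. The losses cut $[0,t]$ into $N(t)+1$ such intervals. By H\"older's inequality,
\[
\eta\kappa^{1/4}t\le\sum_jA_j^{1/4}\omega_j^{3/4}\le\Bigl(\sum_jA_j\Bigr)^{1/4}\Bigl(\sum_j\omega_j\Bigr)^{3/4}.
\]
Together with \eqref{eq:budget}, this is \eqref{eq:finite}.

Under the further assumptions, \eqref{eq:finite} gives
\[
\eta^4\kappa\le\overline w(t)\bigl((p/R+o(1))\,\overline w(t)+o(1)\bigr)^3,
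\]
and \eqref{eq:guarantee} follows. Under \eqref{eq:rule}, $W_n\le W_{n-1}+\alpha T_n+CT_n^3$, so $w(t)\le W_0+\alpha t+Ct^3$.

The function $F$ is continuous and positive, has a positive limit at $0$, and tends to infinity at infinity. Hence $\eta>0$. The bound for $\beta=0.3$ is proved in the Appendix.

Now let $\beta\to0$, so that $F(1)\sim\beta^3$. From $1+(s-1)^3\ge3s/4$ we get $\lambda(s)\ge\log(1+3\beta s/4)$. So $F(s)\ge(1-o(1))(3\beta/4)^3$ uniformly for $s\le\beta^{-1/2}$. For larger $s$ and small $\beta$ we have $\lambda(s)\ge1$ and $F(s)\ge\beta/16$. Finally, $F(3/2)\sim(3\beta/4)^3$. Thus $\eta^4\to(3/4)^3$.
\end{proof}

\subsection{A nearly extremal pattern}
Delaying a loss by $\varepsilon$ beyond the plateau raises the window by only $C\varepsilon^3$. Eight such delays are undone by a single loss that comes $2\varepsilon$ early. The flow then has almost the same window with fewer losses.

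\begin{proposition}\label{prop:nine}
For each $\beta$ there are $\rho(\beta)<1$ and a positive sequence $\{\xi_n\}$ of period nine and mean one with the following property. Under \eqref{eq:rule} and the packet pattern $\xi_n/p$, the time average window equals $\rho(\beta)\Wper(p)$ for every $W_0$ and all sufficiently small $p$ (all $p$ if $\alpha=0$). One can take $\rho(0.3)<0.801$, and $\rho(\beta)\to(3/4)^{3/4}$ as $\beta\to0$.
\end{proposition}

\begin{proof}
First take $C=1$ and $\alpha=0$. For $0<\varepsilon\le b/2$, let $W_j=1-(8-j)\varepsilon^3$, $0\le j\le8$. For $j<8$, a gap of duration $bW_j^{1/3}+\varepsilon$ leads from $W_j$ to $W_{j+1}$. A gap of duration $b-2\varepsilon$ leads from $W_8$ back to $W_0$.

The integral of the window over a gap of duration $K+u$ is $qW^{4/3}/4+uW+u^4/4$. So the duration of the cycle and the integral over it are
\[
\mathcal T=b\sum_{j=0}^8W_j^{1/3}+6\varepsilon,\qquad
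\mathcal A=\frac q4\sum_{j=0}^8W_j^{4/3}+6\varepsilon-30\varepsilon^4 .
\]
The average window is $\mathcal A/\mathcal T$ and the loss rate is $p=9R/\mathcal A$. Hence the ratio $\rho$ of the average window to $\Wper(p)$ satisfies
\[
\rho^4=\frac{9^3\mathcal A}{\kappa\mathcal T^4}=\frac{729\,(\mathcal A/b)}{(1-\beta/4)(\mathcal T/b)^4}.
\]
At $\varepsilon=0$ this equals $1$, and its derivative is $\frac2{3b}\bigl((1-\beta/4)^{-1}-4\bigr)<0$. So $\rho<1$ for small $\varepsilon$.

At $\varepsilon=b/2$ the $W_j$ are equally spaced from $\gamma$ to $1$. As $\beta\to0$, both $\mathcal T/b$ and $\mathcal A/b$ tend to $12$, and $\rho^4\to(3/4)^3$. For $\beta=0.3$ we have $\sum W_j^{1/3}>8.513$ and $\sum W_j^{4/3}<7.268$. Then $\mathcal T/b>11.513$, $\mathcal A/b<9.161$ and $\rho^4<0.411<0.801^4$. By continuity, these conclusions persist for $\varepsilon$ slightly below $b/2$, where all gaps are positive.

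Multiplying windows by $x^3$ and times by $x$ preserves $\rho$ and produces any desired $p$. For small $p$ we have $3K^2/4\ge\alpha$ throughout the cycle, so by \eqref{eq:diff} the linear branch plays no role. By Theorem~\ref{thm:forget} and the bound on $T$ in Lemma~\ref{lem:der}, the durations from any other $W_0$ converge to those of the cycle. The time average is therefore the same.
\end{proof}

As $p\to0$, every gap in this pattern lasts many RTTs. So the example does not depend on how several losses within one RTT are counted.

\subsection{Extension to fast convergence}\label{sec:fc}
With fast convergence \cite{rfc9438}, each interval between losses carries a flag $e\in\{0,1\}$. Put $\theta_0=1$, $\theta_1=2^{-1/3}$ and $P_e=\gamma+\beta\theta_e^3$, so that $P_0=1$ and $P_1=1-\beta/2$. After a loss at window $W$, the cubic branch at time $sK$, with $K$ as in \eqref{eq:rule}, is
\[
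W\varphi_e(s),\qquad\varphi_e(s)=P_e+\beta(s-\theta_e)^3 .
\]
The next flag $e'$ equals $1$ exactly when the next loss occurs at a window below the plateau $P_eW$.

\begin{proposition}\label{prop:fc}
Let $\beta=0.3$. Suppose that the window between losses is at least this cubic branch, that $\log^+w(t)=o(t)$, and that the loss rate is at most $p$. Then $\liminf_{t\to\infty}\overline w(t)\ge\frac34\Wper(p)$.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:lower}, replace the weight $\ell/L$ by
\[
\omega=\tfrac14\bigl(3\ell/L+1+e-e'\bigr)\ge0 .
\]
The flags telescope, so $\sum_j\omega_j\le N(t)+o(t)$ as before. If $s\ge\theta_e$, then $e'=0$. Hence
\[
\omega\ge\Omega_e(s):=\tfrac14\Bigl(\frac3L\log\frac{\varphi_e(s)}\gamma+e+\mathbf 1_{\{s\ge\theta_e\}}\Bigr).
\]
Let $\mu_e(s)=s^{-1}\int_0^s\varphi_e$. The Appendix shows that
\begin{equation}\label{eq:fcnum}
\mu_e(s)\bigl(\Omega_e(s)/s\bigr)^3\ge0.293>(3/4)^4(1-\beta/4).
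\end{equation}
This gives $A\omega^3\ge(3/4)^4\kappa T^4$ in place of \eqref{eq:epoch}, and H\"older's inequality completes the proof as before.
\end{proof}

Table~\ref{tbl} compares these bounds with the earlier estimates.

\begin{table}[ht]
\centering
\caption{Average window divided by $(R/p)^{3/4}$ for small $p$, with $C=0.4$ and $\beta=0.3$. Fast convergence is enabled only in the last row.}
\label{tbl}
\begin{tabular}{|l|c|l|}
\hline
Losses & Constant & Source\\
\hline
Independent & $\approx1.30$ & Monte Carlo estimate in \cite{PS}\\
Evenly spaced & $\approx1.054$ & equation \eqref{eq:resp}\\
Period nine & $<0.845$ & Proposition~\ref{prop:nine}\\
Arbitrary & $>0.840$ & Theorem~\ref{thm:lower}\\
Arbitrary, with fast convergence & $>0.790$ & Proposition~\ref{prop:fc}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
In the fluid model without fast convergence, TCP CUBIC forgets its initial window under every loss pattern with gaps bounded away from zero, at the sharp worst-case rate $n^{-1/2}$. The same estimate gives fairness for synchronized flows and a response function for stationary ergodic losses. Three is the largest degree that forgets under all periodic packet patterns for every decrease factor. The usual response function is not a lower bound on throughput, but for $\beta=0.3$ the worst case lies between $0.798$ and $0.801$ times it. We have not determined the exact constant in this interval. For fast convergence we have proved only the throughput guarantee, and we make no claim about convergence of competing flows with unsynchronized losses.

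\appendix
\section{Appendix}
Throughout, $\beta=0.3$ and $L=0.3566749\ldots$. The function $u\mapsto\log(P+\beta u^3)$ is concave for $u\le0$, where defined, and convex for $0\le\beta u^3\le2P$. The means $\mu$ and $\mu_e$ are increasing and are at least $\max\{0.7,\ 0.01875\,s^3\}$.

\subsection*{Proof that $\eta(0.3)>0.798$}
We have $F(1)<0.041973$ and $0.798^4\cdot0.041973<0.01703$. So it suffices to show $F\ge0.01703$.

For $s\le1$, concavity and $\lambda(0)=0$ give $\lambda(s)/s\ge L$, so $F(s)>0.03$. For $s\ge2.5$ we have $\lambda(s)>1$, so $F(s)>0.01875$.

On $[1,2.5]$ the function $\lambda$ is convex, with $\lambda(1.55)=0.405381\ldots$ and $\lambda'(1.55)=0.259307\ldots$. Its tangent at $1.55$ gives
\[
\lambda(s)\ge0.2593\,s+0.00345 .
\]
Also $\lambda(s)-s\lambda'(s)$ is decreasing there and positive at $1.55$, so $\lambda(s)/s$ decreases on $[1,1.55]$. In the table below, the first two rows use this monotonicity and the others use the tangent.
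\[
\begin{array}{|c|c|c|c|}
\hline
s&\mu(s)\ge&\lambda(s)/s\ge&F(s)\ge\\
\hline
{[1,1.4]}&0.925&0.268&0.0178\\
{[1.4,1.5]}&0.9478&0.2623&0.0171\\
{[1.5,1.6]}&0.9531&0.26145&0.01703\\
{[1.6,2]}&0.9592&0.261&0.01705\\
{[2,2.5]}&1&0.2593&0.0174\\
\hline
\end{array}
\]

\subsection*{Proof of \eqref{eq:fcnum}}
Put $u=s-\theta_e$. For $u<0$, the function $\Omega_e$ is concave and nonnegative. Its left limit at $\theta_e$ is $3/4$ for $e=0$ and exceeds $0.658$ for $e=1$. Thus $\Omega_e(s)/s\ge3/4$, and the product in \eqref{eq:fcnum} is at least $0.7\,(3/4)^3>0.295$.

For $0\le u\le1.55$, the function $\Omega_e$ is convex. The tangents at $u=0.6$ give
\[
\Omega_0\ge0.748+0.639\,u,\qquad\Omega_1\ge0.615+0.744\,u .
\]
Hence $\Omega_0(s)/s\ge0.6817$ and $\Omega_1(s)/s\ge0.744$. In this range $\mu_0\ge0.925$ and $\mu_1\ge0.8125$. The two products exceed $0.293$ and $0.33$.

For $u\ge1.55$ we have $\Omega_e>2.55$, and the product exceeds $0.01875\cdot2.55^3>0.31$.

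\end{document}
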